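# Johnson–Lindenstrauss Transforms That Are Private Without Added Noise Are as Hard as Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blocki, Blum, Datta and Sheffet showed that a dense Gaussian Johnson–Lindenstrauss transform is differentially private by itself on inputs with large singular values. They asked whether other transforms are too. We show that, for square inputs, no such transform is substantially faster than the dense one.

Let the input be $n\times d$, and let $r\le d$ be the optimal embedding dimension. If the sketch is private up to inverse-polynomial rounding, with privacy failure probability at most $1/(2d^2)$, then every bounded $\Omega(r)\times\Omega(d)$ matrix is approximately a linear combination of blocks of $O(\log^2 n)$ sketching matrices. This gives a non-uniform reduction from multiplication by an arbitrary matrix to private sketching.

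For arithmetic circuits, the optimal cost of a noiseless private sketch is $\widetilde\Theta(n+rd)$ per column. For the whole input, the exponent is that of reading the input and computing one $r\times d\times d$ matrix product. If inputs may have arbitrary norm, a transform that beats these bounds needs essentially as much Gaussian noise as it would if it were public. For rows of bounded norm we prove a trade-off between noise and random bits. All results concern statistical privacy.

**Keywords.** Johnson–Lindenstrauss transform, differential privacy, matrix multiplication, lower bounds.

## 1 Introduction

A random matrix $\Phi$ with $n$ columns has the *Johnson–Lindenstrauss property* (JLP) with parameters $(\varepsilon,\delta)$ if every unit vector $x$ satisfies
$$\Pr\big[\,\big|\|\Phi x\|^2-1\big|>\varepsilon\,\big]\le\delta .$$
Put $r=\lceil\varepsilon^{-2}\ln(1/\delta)\rceil$. A Gaussian matrix with $O(r)$ rows has this property and costs $O(rn)$ operations per vector. Structured matrices achieve it with $\widetilde O(r)$ rows and $\widetilde O(n)$ operations [AC09, KW11].

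Blocki et al. [BBDS12] found a second use for the Gaussian matrix. If $\Phi$ is kept secret and the $n\times d$ matrix $A$ has large singular values, then $\Phi A$ is differentially private with no added noise. They asked whether other transforms share this property.

Upadhyay [Upa14] gave attacks on several known constructions. He then asked for a transform that is fast, randomness efficient and private at once, and proposed a candidate. We answer this question for all distributions of matrices when $r\le d$. Up to logarithmic factors, a noiseless private transform with nearly linear cost per column exists exactly when $rd\le n$.

### 1.1 Contributions and Techniques

Throughout, $r\le d\le n$, $\varepsilon\le1/4$, and $\delta$ is below an absolute constant. The privacy parameters are $(\alpha,\beta)$.

**Private transforms generate all matrices.** Our first result does not depend on a model of computation.

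> **Theorem** (Informal; see Theorem 2). Suppose that $\Phi$ has the JLP, and that releasing $\Phi A$ to precision $n^{-6}$ is $(1,1/(2d^2))$-private on inputs with large singular values. Then every bounded $\Omega(r)\times\Omega(d)$ matrix is, to inverse-polynomial precision, a linear combination of one fixed block of $O(\log^2n)$ matrices from the support of $\Phi$.

So any circuit or data structure for the sketch gives one for an arbitrary matrix, at about the same cost, after unbounded preprocessing.

*Proof technique.* We hide a random binary matrix in the input. If two executions produce the same output, then the difference of their sketching matrices encodes the difference of their hidden matrices. Privacy leaves each hidden bit uncertain even when the output and all other bits are known. Adding independent executions with weights $1,2,4,\dots$ turns this uncertainty into approximate invariance under integer shifts. Every small integer matrix therefore occurs as a difference.

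**Added noise.** A fast transform might still supply part of the privacy, with noise supplying the rest. This also fails.

> **Theorem** (Informal; see Theorem 5). Suppose that $\Phi$ has the JLP with $\varepsilon,\delta=o(1)$. Suppose that it can be applied to $b$ vectors with $o(R/\log d)$ arithmetic operations, where $R$ is the tensor rank of the $r\times d\times b$ matrix product. On inputs of unrestricted norm, $\Phi A$ plus Gaussian noise is then asymptotically no more private than it would be if $\Phi$ were published.

*Proof technique.* Matrices with small circuits form a semialgebraic set. On a large input, the secrecy of $\Phi$ hides only directions tangent to this set. Differentiating a circuit with respect to its constants gives a bilinear algorithm for multiplying by tangent matrices. If the tangent space hides a constant fraction of a typical change in the input, this algorithm extends to all matrices.

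**Bounded rows.** When rows have norm at most one, a Gaussian transform needs noise of standard deviation only $O(r^{-1/4})$ for constant privacy parameters [She19]. For $d\ll n\ll rd$, Theorem 9 shows that noise $\sigma\ll1$ requires $\Omega(\min\{rd,n/\sigma^2\})$ random bits, even on inputs with nearly the largest possible least singular value.

| Transform | Operations per column | Added noise |
|---|---|---|
| Dense Gaussian [BBDS12] | $O(rn)$ | none |
| Fast transform, made public (as in [KKMM13]) | $\widetilde O(n)$ | $(1+o(1))\sigma_*$ |
| Hadamard, then Gaussian (Theorem 11) | $\widetilde O(n+rd)$ | none |
| **Any transform (Theorem 5)** | $\Omega(rd)$ **necessary** | at most $0.99\,\sigma_*$ |

*Table 1. Here $\alpha$ and $\beta$ are fixed, $\varepsilon,\delta\to0$, and $\sigma_*$ is the noise of the Gaussian mechanism for sensitivity one.*

Our bounds show that the privacy theorem of [Upa14] cannot hold for all $d\le n$, as it is stated. Section 6 identifies the gap and proves that the construction is private when $d$ is at most $n/r$ divided by logarithmic factors.

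### 1.2 Related Works

The closest negative results are the attacks in [Upa14], which each treat one construction. We know of no earlier lower bound that covers all fast transforms.

Kenthapadi et al. [KKMM13] add noise to a public projection. Sheffet [She19] sharpened the analysis of the secret Gaussian projection. Lev et al. [LSSLW26] accelerate it by applying a Hadamard sketch first. Our upper bound uses the same composition, and we claim no novelty for that design.

Nonlinear mechanisms can answer many queries with logarithmically many random bits in expectation [CSV25, GKKM26]. Our bounds on randomness concern linear sketches.

Several of our tools have familiar sources:

- Adding independent weak sources to remove bias goes back to Santha and Vazirani [SV86].
- Writing a worst-case matrix as a short sum of easy ones underlies the reductions of Asadi et al. [AGGS22].
- Differentiating circuits and extending partial matrix products are standard in algebraic complexity [BCS97].
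- Theorem 9 is a reconstruction attack in the sense of Dinur and Nissim [DN03].
- Lemma 1 is a spectral form of the dimension lower bound of [JW13, KMN11].

*Organization of the paper.* Section 2 contains preliminaries. Sections 3–5 prove the three lower bounds. Section 6 gives the upper bound and the applications, and Section 7 lists open problems.

## 2 Preliminaries and Notations

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ for the operator, Frobenius and largest-entry norms. The letters $c,C$ denote positive absolute constants, and $n$ is sufficiently large. Let $E$ be the $n\times d$ matrix consisting of $I_d$ followed by zero rows. The matrix $N$ has independent standard Gaussian entries and is independent of everything else.

**Standing assumptions.** The matrix $\Phi$ is $m\times n$ with $m=O(n)$, and its distribution does not depend on the input. It has the JLP with $\varepsilon\le1/4$ and $\delta\le\delta_0$, where $\delta_0$ is a small absolute constant. Also $r\le d\le n$.

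**Definition 1.** Two distributions $P,P'$ are *$(\alpha,\beta)$-indistinguishable* if $P(S)\le e^\alpha P'(S)+\beta$ for all events $S$, and likewise with $P$ and $P'$ exchanged. A mechanism on $n\times d$ matrices is *$(\alpha,\beta,w)$-private* if its outputs on $A$ and $A'$ are $(\alpha,\beta)$-indistinguishable whenever both have least singular value at least $w$ and they differ in one row, by a vector of norm at most one.

The definition in [Upa14] allows every rank-one difference of norm at most one. Our upper bound meets this stronger requirement. Theorems 2 and 5 use only changes to a single entry.

Let $\mathsf B(\alpha,\mu)$ be the least $\beta$ for which $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$ are $(\alpha,\beta)$-indistinguishable. It increases continuously from $0$ to $\mathsf B(\alpha,\infty)=1$.

The *rank* of a bilinear map is the least number of terms $f(Z)g(X)V$, with $f,g$ linear forms and $V$ fixed, that sum to it. Let $R(r,d,b)$ be the real rank of multiplying an $r\times d$ matrix by a $d\times b$ matrix. In particular, $R(r,d,1)=rd$.

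The JLP forces the spectrum of $\Phi$ to be spread out.

**Lemma 1.** *There is an integer $k\ge1$ with $k=\Theta(r)$ for which the following holds. Let $d/3\le\ell\le n$, let $\Psi$ consist of the first $\ell$ columns of $\Phi$, and put $Q=\Psi^{\mathsf T}\Psi$. With probability at least $1-\sqrt\delta$,*
$$c\ell\le\operatorname{tr}Q\le C\ell\qquad\text{and}\qquad(\operatorname{tr}Q)^2\ge4k\operatorname{tr}Q^2. \tag{1}$$

We call a matrix satisfying (1) *regular*.

*Proof.* Let $\mathcal E=\{x:|x^{\mathsf T}Qx-\|x\|^2|\le\varepsilon\|x\|^2\}$. By Markov's inequality, with probability at least $1-\sqrt\delta$ this set has standard Gaussian measure at least $1-\sqrt\delta$. Fix such a $Q$. Work in its eigenbasis, with eigenvalues $\lambda_i$, and let $g$ be a standard Gaussian vector.

A nonnegative quadratic form in $g$ is at least half its mean with probability at least $1/12$, by Paley–Zygmund. It is at most $100$ times its mean with probability at least $0.99$. Applying these facts to $g^{\mathsf T}Qg$ and $\|g\|^2$, in both orders, gives the bounds on $\operatorname{tr}Q$.

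Put $\kappa=(\operatorname{tr}Q)^2/\operatorname{tr}Q^2$, $a=0.1\sqrt{\ln(1/\delta)}$ and $a_i=a\lambda_i/\|\lambda\|$. Let $x_i=\sqrt{1+a_i}\,g_i$. The relative entropy of $x$ with respect to $g$ is $\frac12\sum_i(a_i-\ln(1+a_i))\le a^2/4$. Hence
$$\Pr[x\notin\mathcal E]\le\frac{a^2/4+\ln2}{\ln(1/\sqrt\delta)}\le0.01 .$$
With positive probability, therefore, $g,x\in\mathcal E$ and
$$\sum_i\lambda_ia_ig_i^2\ge\frac{a\|\lambda\|}2,\qquad\|g\|^2\le100\ell,\qquad\sum_ia_ig_i^2\le100a\sqrt\kappa .$$
On this event,
$$\frac{a\operatorname{tr}Q}{2\sqrt\kappa}\le x^{\mathsf T}Qx-g^{\mathsf T}Qg\le(1+\varepsilon)\|x\|^2-(1-\varepsilon)\|g\|^2\le200\varepsilon\ell+125a\sqrt\kappa .$$
Thus $\kappa\ge c\min\{a^2/\varepsilon^2,\ell\}=\Omega(r)$. For small $\delta_0$ this lower bound is at least $4$, so we can choose $k$ as claimed. ∎

## 3 Private Transforms Generate All Matrices

**Theorem 2.** *Suppose that a $(1,\beta,w)$-private mechanism with $\beta\le1/(2d^2)$ samples $\Phi$ and outputs a matrix $Y$ with $\|Y-\Phi A\|_{\max}\le n^{-6}$. Let $\mathcal S$ be any set that contains $\Phi$ with probability one. Put $\ell=\lfloor d/2\rfloor$ and $W=\lceil w\rceil+d$.*

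*There are a set $I$ of $k=\Theta(r)$ rows and a set $J$ of $\ell$ columns with the following property. For every integer $q\ge1$ and every $Z\in[-1,1]^{k\times\ell}$, there are $p=O(q\log^2n)$ matrices $\Phi^{(1)},\dots,\Phi^{(p)}\in\mathcal S$ such that*
$$\Big\|Z-\sum_{i=1}^pc_i\,\Phi^{(i)}_{I,J}\Big\|_{\max}\le n^{-q}.$$
*The coefficients $c_i$ do not depend on $Z$, and $|c_i|\le n^4W$.*

The error $Y-\Phi A$ may be random and may depend on $A$ and $\Phi$. The proof uses privacy only on integer inputs with entries in $[0,W]$.

Rounding the output preserves privacy. So we may assume that $Y$ is discrete and within $\xi=2n^{-6}$ of $\Phi A$ in each entry.

Let $J=\{\ell+1,\dots,2\ell\}$. For $B\in\{0,1\}^{\ell\times\ell}$, form $A_B$ from $WE$ by placing $B$ in rows $1,\dots,\ell$ and columns $J$. Its least singular value is at least $W-\ell\ge w$. Let subscripts $1$ and $2$ denote the first $\ell$ columns and the columns in $J$, respectively. On input $A_B$ we have
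$$\|Y_1-W\Phi_1\|_{\max}\le\xi,\qquad\|Y_2-W\Phi_2-\Phi_1B\|_{\max}\le\xi. \tag{2}$$

Choose $B$ uniformly. Call a position $e$ *balanced* if $\Pr[B_e=1\mid Y,B_{-e}]\in[1/7,6/7]$, where $B_{-e}$ denotes the other entries.

Fix $B_{-e}$, and let $P,P'$ be the output laws for the two values of $B_e$. The set $S=\{y:P(y)>6P'(y)\}$ satisfies $P(S)\le P(S)/2+\beta$ by privacy. Hence $P(S)\le2\beta$ and $P'(S)\le\beta$. By symmetry, each position is unbalanced with probability at most $3\beta$.

With probability at least $1-3\beta\ell^2-\sqrt\delta\ge1/2$, all positions are balanced and $\Phi_1$ is regular. Fix a value $y_1$ such that this event has probability at least $1/2$ given $Y_1=y_1$. Let $\nu$ be the law of $(Y,B)$ given $Y_1=y_1$.

**Lemma 3.** *Take independent samples $(Y^{j,u},B^{j,u})$ from $\nu$, for $0\le j<L$ and $1\le u\le t$. Let $\mathbf Y$ be the list of outputs, and let $X=\sum_{j,u}2^jB^{j,u}$. For every integer $\ell\times\ell$ matrix $M$, the total variation distance between $(\mathbf Y,X)$ and $(\mathbf Y,X+M)$ is at most*
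$$2^{-L}\sum_e|M_e|+\ell^2L(6/7)^t .$$

*Proof.* Fix a position $e$. In each sample, first generate $(Y,B_{-e})$. Since $Y_1$ is part of $Y$, the conditional law of $B_e$ is unchanged by passing to $\nu$.

If $e$ is balanced, we can generate $B_e$ by using a fair coin with probability $2/7$ and a suitably biased coin otherwise. Each sample thus uses a fair coin with probability at least $1/7$, independently of the others. Except with probability $L(6/7)^t$, every level $j$ has a sample that uses one.

Select the first such sample at each level, and condition on everything except the outcomes of these $L$ coins. Then $\mathbf Y$ and $X_{-e}$ are fixed, while $X_e$ is uniform on $2^L$ consecutive integers. Adding $M_e$ to $X_e$ therefore changes the joint law by at most $|M_e|2^{-L}+L(6/7)^t$.

Total variation distance is unchanged when both laws are shifted by the same matrix. Summing over $e$ proves the lemma. ∎

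*Proof of Theorem 2.* Put $F=y_1/W$. By (2), $F$ is within $O(\xi n)$ in operator norm of a regular matrix. For a regular matrix, the $k$ largest eigenvalues of $Q$ sum to at most $\sqrt{k\operatorname{tr}Q^2}\le\frac12\operatorname{tr}Q$. Its $k$th eigenvalue is therefore at least $\operatorname{tr}Q/(2\ell)$. It follows that the $k$th singular value of $F$ is at least $c$, and that $\|F\|=O(\sqrt n)$.

Let $U$ contain the top $k$ left singular vectors of $F$. Choose the set $I$ of $k$ rows to maximize $|\det U_I|$. By Cramer's rule, all entries of $UU_I^{-1}$ have absolute value at most one, so $\|U_I^{-1}\|\le\sqrt{mk}$. Hence $F_I$ has a right inverse $F_I^+$ of norm $O(n)$.

Given $Z$, round each entry of $n^3F_I^+Z$ to an integer, obtaining $M$. Then
$$\|n^{-3}F_IM-Z\|_{\max}=O(n^{-2}),\qquad\sum_e|M_e|=O(n^{6.5}). \tag{3}$$
Choose $L$ with $n^7\le2^L<2n^7$, and take $t=\lceil C\log n\rceil$. The distance in Lemma 3 is then less than one, so the two discrete laws share an atom. This gives two lists of pairs in the support of $\nu$, with the same outputs, whose hidden matrices satisfy
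$$\sum_{j,u}2^j\big(B^{j,u}-\widetilde B^{j,u}\big)=M .$$

Each of these pairs arises from some matrix in $\mathcal S$ satisfying (2). Call these matrices $\Phi^{j,u}$ and $\widetilde\Phi^{j,u}$. Since $W\ge\ell$, (2) gives $\|Y_2-W\Phi_2-FB\|_{\max}\le2\xi$ for each pair. Subtracting the two relations with the same output, we get
$$\Big\|F\big(B^{j,u}-\widetilde B^{j,u}\big)-W\big(\widetilde\Phi^{j,u}_2-\Phi^{j,u}_2\big)\Big\|_{\max}\le4\xi .$$
Multiply by $2^jn^{-3}$, sum, restrict to the rows $I$, and use (3):
$$\Big\|Z-\sum_{j,u}2^jn^{-3}W\big(\widetilde\Phi^{j,u}-\Phi^{j,u}\big)_{I,J}\Big\|_{\max}\le4\xi t2^Ln^{-3}+O(n^{-2})\le\frac1n .$$
This proves the case $q=1$ with $2Lt$ terms. For larger $q$, apply the same statement to $n$ times the residual, and repeat. ∎

**Corollary 4.** *Assume the hypotheses of Theorem 2, and fix a constant $q$. For every $Z\in[-1,1]^{r\times d}$ there is a procedure that computes $ZX$ to entrywise error $n^{-q}$ for all $X\in[-1,1]^{d\times b}$. It uses $O(rb\log^2n)$ arithmetic operations and $O(\log^2n)$ products of a member of $\mathcal S$ with an $n\times b$ matrix, each to precision $n^{-q-5}/W$. Moreover, $\log|\mathcal S|=\Omega(rd/\log^2n)$.*

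*Proof.* Cut $Z$ into $O(1)$ blocks of size $k\times\ell$, padding with zeros. Apply Theorem 2 to each block with precision $n^{-q-2}$. To multiply by $\Phi_{I,J}$, place the argument in the coordinates $J$, apply $\Phi$, and read the coordinates $I$.

For the last claim, take $q=1$ in Theorem 2. Distinct binary $k\times\ell$ matrices need distinct lists, so $|\mathcal S|^{O(\log^2n)}\ge2^{k\ell}$. ∎

## 4 Impossibility of Saving Noise with a Fast Transform

We now consider circuits with the operations $+,-,\times,\div$. The circuit and its real constants may depend on $\Phi$ in any way, so preprocessing is free.

**Theorem 5.** *Suppose that, with probability one, a circuit of size at most $s$ computes $X\mapsto\Phi X$ on $\mathbb R^{n\times b}$. Put*
$$\zeta=C\left(\sqrt\delta+\Big(\frac{s\log d}{R(r,d,b)}\Big)^{1/4}\right),$$
*and assume $\zeta\le1/2$. Let $\sigma\ge0$. If $A\mapsto\Phi A+\sigma N$ is $(\alpha,\beta,w)$-private for some finite $\alpha$ and $w$, then*
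$$\beta\ge(1-\zeta)\,\mathsf B\!\left(\alpha,\frac{\sqrt{1-\varepsilon-\zeta}}{\sigma}\right).$$
*In particular, $\beta\ge1-\zeta$ when $\sigma=0$. For $b=1$, the factor $\log d$ may be omitted.*

For comparison, publishing both $\Phi$ and $\Phi A+\sigma N$ is private with $\beta=\mathsf B(\alpha,\sqrt{1+\varepsilon}/\sigma)+\delta$. This holds because each column of $\Phi$ has squared norm at most $1+\varepsilon$ with probability at least $1-\delta$.

To prove the theorem, first differentiate the circuit at an input where it is defined. This gives a *linear circuit* for the same map, with at most $s$ gates of the form $\theta u+\theta'v$. Setting the unused inputs to zero gives such a circuit for $\Psi=\Phi E$.

Let $\mathcal V$ be the set of $m\times d$ matrices for which multiplication by $d\times b$ matrices has a linear circuit with at most $s$ gates. Then $\Psi\in\mathcal V$ almost surely. For a space $T$ of matrices with $d$ columns, let $R(T)$ be the rank of $(Z,X)\mapsto ZX$ on $T\times\mathbb R^{d\times b}$.

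**Lemma 6.** *The set $\mathcal V$ is a finite disjoint union of embedded $C^2$ manifolds, all of whose tangent spaces $T$ satisfy $R(T)\le2s$.*

*Proof.* There are finitely many ways to wire the circuit. For each wiring, the matrix $\mathcal C(\theta)$ of the computed map is polynomial in the at most $2s$ coefficients. The equation $\mathcal C(\theta)=I_b\otimes\Psi$ thus defines a semialgebraic set of pairs $(\Psi,\theta)$.

We use two standard facts [vdD98, Chapters 6–7]. The projection of a semialgebraic set onto its image has a semialgebraic section. The domain of a semialgebraic map has a finite partition into embedded $C^2$ manifolds on which the map is $C^2$.

We can therefore partition $\mathcal V$ so that each piece has one wiring and a differentiable choice $\theta(\Psi)$. Differentiating in a tangent direction $Z$ gives
$$I_b\otimes Z=\sum_e\mathrm d\theta_e(Z)\,\frac{\partial\mathcal C}{\partial\theta_e}.$$
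Each $\partial\mathcal C/\partial\theta_e$ has rank at most one. Indeed, it is the product of the linear form that enters the edge $e$ and the vector by which that edge affects the outputs. The display is the required bilinear decomposition. ∎

Write $T_\Psi$ for the tangent space at $\Psi$ of the piece that contains it. Let $P_\Psi$ and $P_\Psi^\perp$ be the orthogonal projections onto $T_\Psi$ and its complement, in the Frobenius inner product. For $i,j\le d$, let $D_{ij}=\Psi e_ie_j^{\mathsf T}$. This is the change in the sketch when entry $(i,j)$ of the input increases by one.

**Lemma 7.** *If the mechanism is $(\alpha,\beta,w)$-private, then for all $i,j\le d$,*
$$\beta\ge\mathbb E\,\mathsf B\big(\alpha,\|P_\Psi^\perp D_{ij}\|_F/\sigma\big),$$
*where $0/0$ is read as $0$.*

*Proof.* For $t\in\{0,1\}$ and large $W$, use the input $WE+te_ie_j^{\mathsf T}$. The output is $Y=W\Psi+V_t$, where $V_t=tD_{ij}+\sigma N$.

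Fix $\gamma>0$. Choose a compact subset of each manifold so that their union $K$ contains $\Psi$ with probability at least $1-\gamma$. These compact sets have disjoint open neighbourhoods inside tubular neighbourhoods of their manifolds. On these neighbourhoods the normal projection $\pi$ is $C^1$, and its derivative at $\Psi\in K$ is $P_\Psi$. Put $\pi=0$ elsewhere.

On the event $\Psi\in K$,
$$\big(\pi(Y/W),\;Y-W\pi(Y/W)\big)\longrightarrow H_t:=\big(\Psi,P_\Psi^\perp V_t\big)\qquad\text{as }W\to\infty .$$
The left side is a function of the output. So every continuous $f$ with values in $[0,1]$ satisfies
$$\mathbb Ef(H_1)-\gamma\le e^\alpha\big(\mathbb Ef(H_0)+\gamma\big)+\beta .$$
Let $\gamma\to0$. Continuous functions are dense in $L^1$ of the sum of the two laws, so the inequality extends to indicators of events.

Given $\Psi$, the second components of $H_0$ and $H_1$ are spherical Gaussians on $T_\Psi^\perp$ with standard deviation $\sigma$. Their means differ by $P_\Psi^\perp D_{ij}$. Using the likelihood-ratio test for each $\Psi$ proves the claim. When $\sigma=0$, test whether the second component is nonzero. ∎

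**Lemma 8.** *If $\Psi\in\mathcal V$ is regular, then*
$$\frac1{d^2}\sum_{i,j}\|P_\Psi D_{ij}\|_F^2\le\tau:=C\sqrt{\frac{s\log d}{R(r,d,b)}} .$$
*For $b=1$, the factor $\log d$ may be omitted.*

*Proof.* Put $Q=\Psi^{\mathsf T}\Psi$. Consider the positive semidefinite operator $\mathcal P(Z)=\Psi^{\mathsf T}P_\Psi(\Psi Z)$ on $\mathbb R^{d\times d}$. Define $\rho\in[0,1]$ by
$$\operatorname{tr}\mathcal P=\sum_{i,j}\|P_\Psi D_{ij}\|_F^2=\rho\,d\operatorname{tr}Q .$$
Since $\operatorname{tr}Q=O(d)$, it suffices to bound $\rho$. We may assume $\rho>0$.

We first compress to $k$ rows. Let $\Gamma$ be a standard Gaussian $k\times d$ matrix, and define $\mathcal P_\Gamma(Z)=\Gamma\,\mathcal P(\Gamma^{\mathsf T}Z)$ on $\mathbb R^{k\times d}$. Its range lies in $T'=\Gamma\Psi^{\mathsf T}T_\Psi$, and $R(T')\le R(T_\Psi)\le2s$.

We have $\mathbb E\operatorname{tr}\mathcal P_\Gamma=k\operatorname{tr}\mathcal P$. Also, $\mathcal P_\Gamma$ is positive semidefinite and is dominated by $Z\mapsto\Gamma Q\Gamma^{\mathsf T}Z$. By (1),
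$$\mathbb E\|\mathcal P_\Gamma\|_F^2\le d\,\mathbb E\|\Gamma Q\Gamma^{\mathsf T}\|_F^2=d\big(k(\operatorname{tr}Q)^2+k(k+1)\operatorname{tr}Q^2\big)\le2dk(\operatorname{tr}Q)^2 .$$
Now $\operatorname{tr}\mathcal P_\Gamma\le\sqrt{\dim T'}\,\|\mathcal P_\Gamma\|_F$. By Cauchy–Schwarz, $\mathbb E\dim T'\ge\rho^2kd/2$. Fix $\Gamma$ with $\dim T'\ge\rho^2kd/2$.

We next cover $\mathbb R^{k\times d}$ by copies of $T'$. For orthogonal $U$ and $V$, we have $R(UT'V)=R(T')$. If $U$ and $V$ are independent and Haar distributed, the projection onto $UT'V$ has expectation $\frac{\dim T'}{kd}$ times the identity. For every subspace $S$, writing $P$ for orthogonal projections,
$$\dim(S+UT'V)-\dim S=\operatorname{rank}(P_{S^\perp}P_{UT'V})\ge\operatorname{tr}(P_{S^\perp}P_{UT'V}).$$
So adding a suitable copy multiplies the codimension of $S$ by at most $1-\rho^2/2$. Hence $O(\rho^{-2}\log d)$ copies span $\mathbb R^{k\times d}$.

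Rank is subadditive over sums of subspaces. Therefore
$$R(r,d,b)\le\lceil r/k\rceil R(k,d,b)=O(s\rho^{-2}\log d).$$
For $b=1$, use instead $\rho^2kd/2\le\dim T'\le R(T')\le2s$. ∎

*Proof of Theorem 5.* By Lemma 8 and averaging, some fixed pair $(i,j)$ satisfies
$$\mathbb E\big[\mathbf 1\{\Psi\text{ regular}\}\,\|P_\Psi D_{ij}\|_F^2\big]\le\tau .$$
By the JLP, $\|D_{ij}\|_F^2\ge1-\varepsilon$ with probability at least $1-\delta$. Lemma 1 and Markov's inequality then give
$$\Pr\big[\|P_\Psi^\perp D_{ij}\|_F^2\ge1-\varepsilon-\sqrt\tau\big]\ge1-\delta-\sqrt\delta-\sqrt\tau .$$
The theorem follows from Lemma 7. ∎

## 5 Inputs with Bounded Rows

The preceding proofs use inputs with long rows. In this section every row has norm at most one, and two inputs are neighbours if one is obtained by replacing a row of the other with zero. The least singular value of such an input is at most $\sqrt{n/d}$.

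**Theorem 9.** *There are absolute constants $c_1,C_1>0$ for which the following holds. Let $C_1d\le n\le c_1rd$ and $0\le\sigma\le c_1$, and suppose that $\Phi$ takes at most $2^h$ values. Suppose that $\Phi A+\sigma N$ is $(1,1/10)$-differentially private on inputs with rows of norm at most one and least singular value at least $\frac14\sqrt{n/d}$. Then*
$$h\ge c_1\min\{rd,\;n/\sigma^2\}.$$

For example, suppose also that $n\le d\sqrt r$. Matching the noise $O(r^{-1/4})$ of the Gaussian transform then requires $\Omega(n\sqrt r)$ random bits.

*Proof.* Suppose that $h$ is smaller. Then $h+n\le2c_1\min\{rd,n/\sigma^2\}$.

Let $G$ be a public $n\times d$ matrix with independent $\mathcal N(0,1/(4d))$ entries. Let $z\in\{0,1\}^n$ be uniform and secret, and use the input $A=\operatorname{diag}(z)G$.

Since $C_1d\le n\le d^2$, the usual Gaussian bounds on row norms and least singular values apply. They show that, with probability at least $0.99$, this input is admissible and remains so when any one bit of $z$ is flipped. The outputs on two admissible neighbours have total variation distance at most $1-0.9/e<0.67$. So no estimator given $G$ and the output guesses $z_i$ with probability above $0.85$.

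We construct a better estimator. Let $\mathcal F$ be the family of matrices $\Phi'\operatorname{diag}(z')$, where $\Phi'$ is a regular value of $\Phi$ and $z'\in\{0,1\}^n$. It has at most $2^{h+n}$ members. With probability at least $1-\sqrt\delta$, it contains $\Theta=\Phi\operatorname{diag}(z)$. The output is $Y=\Theta G+\sigma N$. Let $\widehat\Theta\in\mathcal F$ minimize $\|Y-\widehat\Theta G\|_F$.

Condition on $\Theta\in\mathcal F$. Fix $\Theta'\in\mathcal F$ such that $\Delta=\Theta'-\Theta$ has $\|\Delta\|_F^2\ge n/1000$. By (1) and the triangle inequality for the Schatten $4$-norm, $\operatorname{tr}\big((\Delta^{\mathsf T}\Delta)^2\big)=O(n^2/r)$.

For $a_i\ge0$ and independent standard Gaussians $g_i$, [LM00, Lemma 1] gives
$$\Pr\Big[\sum_ia_ig_i^2\le\tfrac12\sum_ia_i\Big]\le\exp\Big(-\frac{(\sum_ia_i)^2}{16\sum_ia_i^2}\Big).$$
Apply this with the eigenvalues of $\Delta^{\mathsf T}\Delta/(4d)$, each repeated $d$ times. Except with probability $e^{-crd}$, we get $\|\Delta G\|_F^2\ge\|\Delta\|_F^2/8$. Given this, the probability that $\Theta'$ fits $Y$ at least as well as $\Theta$ is at most
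$$\exp\big(-\|\Delta G\|_F^2/(8\sigma^2)\big)\le e^{-cn/\sigma^2}.$$

For small $c_1$, a union bound over $\mathcal F$ shows that $\|\widehat\Theta-\Theta\|_F^2<n/1000$ with probability at least $0.99$.

Guess $z_i=1$ exactly when column $i$ of $\widehat\Theta$ has norm at least $0.4$. A wrong guess requires either an error of at least $0.4$ in that column, or $\|\Phi e_i\|<0.8$. On the event above, the first occurs for at most $n/160$ indices. The second occurs for at most $\delta n$ indices in expectation. The average probability of a correct guess therefore exceeds $0.97$, a contradiction. ∎

## 6 A Matching Upper Bound and Applications

We begin with a form of the Gaussian calculation in [BBDS12].

**Lemma 10.** *Let $0<\alpha\le1$ and $w\ge C\big(\sqrt{m\ln(2/\beta)}+\ln(2/\beta)\big)/\alpha$. Let $A,A'$ have least singular value at least $w$, and suppose that $A-A'$ has rank one and norm at most one. Let $S_1,\dots,S_m$ each preserve norms within a factor of two on the span of the columns of $A$ and $A'$. For independent standard Gaussian vectors $g_j$, the lists $(g_j^{\mathsf T}S_jA)_j$ and $(g_j^{\mathsf T}S_jA')_j$ are $(\alpha,\beta)$-indistinguishable.*

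*Proof.* Let $\Sigma_j$ and $\Sigma_j'$ be the two covariance matrices of row $j$. The matrix $S_jA$ has least singular value at least $w/2$, and $S_j(A-A')$ has rank one and norm at most two. So $\Sigma_j^{-1/2}\Sigma_j'\Sigma_j^{-1/2}$ has at most two eigenvalues other than one, and both are $1+O(1/w)$.

Under $A$, the log-likelihood ratio is thus a sum of at most $2m$ independent terms
$$\tfrac12\big(\ln\lambda-(1-1/\lambda)g^2\big),\qquad\lambda=1+O(1/w),\quad g\sim\mathcal N(0,1).$$
Its mean is $O(m/w^2)$. By Bernstein's inequality, with probability at least $1-\beta$ it deviates from its mean by $O\big((\sqrt{m\ln(2/\beta)}+\ln(2/\beta))/w\big)$. It is then at most $\alpha$. The other direction is symmetric. ∎

**Theorem 11.** *Let $r\le d\le n$, $0<\alpha\le1$ and $e^{-d}\le\beta\le1/2$. There is a transform with the JLP and $O(r)$ rows for which $A\mapsto\Phi A$ is $(\alpha,\beta,w)$-private, even under rank-one changes, with*
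$$w=O\big((\sqrt{r\ln(1/\beta)}+\ln(1/\beta))/\alpha\big).$$
*Applying it to $b$ vectors takes $O(bn\log n)$ operations and one matrix product of shape $O(r)\times O(d\log^4n)\times b$.*

*Proof.* We use two published results. First, $O(\eta^{-2}K\log^4n)$ random rescaled rows of a Hadamard matrix have the restricted isometry property of order $K$ and level $\eta$, with high probability [RV08]. Second, multiplying the columns of such a matrix by random signs gives the JLP with parameters $(4\eta,4e^{-K/40})$ [KW11].

Pad $n$ to a power of two, and fix one set of $O(d\log^4n)$ rows that serves for both parameter choices below. With random signs, it gives a matrix $S$ having the JLP with parameters $(\varepsilon/3,\delta/2)$ and also $(1/10,e^{-Cd})$. If this would take more than $n$ rows, use $S=I$. Applying $S$ costs $O(n\log n)$ operations.

By a net argument, $S$ preserves norms within a factor of two on any fixed subspace of dimension $d+1$, except with probability $\beta/2$.

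Let $\Phi=GS/\sqrt m$, where $G$ is standard Gaussian with $m=\lceil Cr\rceil$ rows. The JLP follows by composition. For privacy, condition on $S$ and apply Lemma 10 with $\beta/2$ and every $S_j=S$. ∎

Let $\omega(x,y,z)$ be the exponent of $R(n^x,n^y,n^z)$. It is also the exponent of the number of arithmetic operations needed for that product. Theorems 5 and 11 give the following.

**Corollary 12.** *Let $\alpha=1$ and $e^{-d}\le\beta\le1/4$, and let $w$ be at least the threshold in Theorem 11. Consider noiseless $(\alpha,\beta,w)$-private transforms with the JLP. Measure their cost by arithmetic circuit size plus the number of inputs read.*

1. *The optimal cost for one column is $\widetilde\Theta(n+rd)$.*
2. *If $r=\Theta(n^x)$ and $d=\Theta(n^y)$ with $0<x\le y\le1$, the optimal cost for the whole input is $n^{\max\{1+y,\;\omega(x,y,y)\}+o(1)}$.*

*Proof.* The upper bounds follow from Theorem 11. For the lower bounds, Theorem 5 with $\sigma=0$ forces $\zeta>1/2$. For small $\delta_0$, this gives $s=\Omega(rd)$ when $b=1$, and $s=\Omega(R(r,d,d)/\log d)$ when $b=d$. Finally, the JLP implies that at least half of the columns of $\Phi$ are nonzero with positive probability. The corresponding inputs must be read. ∎

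In particular, when $r,d=\Theta(n)$, such a sketch can be computed with $n^{2+o(1)}$ operations if and only if the exponent of matrix multiplication is two.

**Remark (the construction of [Upa14]).** That transform applies random signs, a Hadamard matrix and a random permutation. It splits the result into $m=\Theta(r)$ blocks and takes one Gaussian inner product in each block. Its cost is $O(n\log n)$ per column.

By Theorem 5, it cannot have both the JLP and privacy with $\beta\le1/4$ once $rd\ge Cn\log n$. The gap in its privacy proof is the lemma asserting $B^{\mathsf T}B\succeq(1-\varepsilon)I_n$ for a matrix $B$ with only $n/m$ rows.

The construction is private for smaller $d$. After rescaling, each block is a subsampled randomized Hadamard transform. Suppose that
$$n/m\ge C\big(d+\ln(n/\beta)\big)\ln(n/\beta).$$
By the row-norm and matrix Chernoff bounds of [Tro11], each block then preserves norms within a factor of two on a fixed subspace of dimension $d+1$, except with probability $\beta/(2m)$. A union bound and Lemma 10 give $(\alpha,\beta,w)$-privacy with the threshold of Theorem 11. Corollary 12 shows that, for $r\le d$, no transform of nearly linear cost improves on this range of $d$ by more than logarithmic factors.

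## 7 Discussion and Open Problems

1. Theorem 2 applies to every model of computation and uses bounded inputs, but it tolerates only inverse-polynomial noise. Theorem 5 reaches the exact noise threshold, but it concerns arithmetic circuits and uses inputs of unbounded norm. Is there one theorem with the advantages of both?

2. We have not shown that Theorem 9 is tight. What is the exact trade-off between noise and running time for bounded rows?

3. Our attacks, and the preprocessing in Corollary 4, are not claimed to be efficient. They do not rule out fast transforms that are private against polynomial-time observers. Vaikuntanathan and Zamir conjecture that a short Kac walk is computationally indistinguishable from a uniform rotation (see [PSV26]), which suggests that such transforms exist. Can nearly linear cost be obtained from a standard cryptographic assumption?

## References

- [AC09] N. Ailon, B. Chazelle. The fast Johnson–Lindenstrauss transform and approximate nearest neighbors. *SIAM J. Comput.*, 2009.
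- [AGGS22] V. Asadi, A. Golovnev, T. Gur, I. Shinkar. Worst-case to average-case reductions via additive combinatorics. *STOC*, 2022.
- [BBDS12] J. Blocki, A. Blum, A. Datta, O. Sheffet. The Johnson–Lindenstrauss transform itself preserves differential privacy. *FOCS*, 2012.
- [BCS97] P. Bürgisser, M. Clausen, M. A. Shokrollahi. *Algebraic Complexity Theory*. Springer, 1997.
- [CSV25] C. Canonne, F. Su, S. Vadhan. The randomness complexity of differential privacy. *ITCS*, 2025.
- [DN03] I. Dinur, K. Nissim. Revealing information while preserving privacy. *PODS*, 2003.
- [GKKM26] S. Ghentiyala, P. Kamath, R. Kumar, P. Manurangsi. Overcoming the randomness-utility trade-off in answering differentially private linear queries. arXiv:2609.02880.
- [JW13] T. S. Jayram, D. Woodruff. Optimal bounds for Johnson–Lindenstrauss transforms and streaming problems with subconstant error. *ACM Trans. Algorithms*, 2013.
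- [KKMM13] K. Kenthapadi, A. Korolova, I. Mironov, N. Mishra. Privacy via the Johnson–Lindenstrauss transform. *J. Privacy and Confidentiality*, 2013.
- [KMN11] D. Kane, R. Meka, J. Nelson. Almost optimal explicit Johnson–Lindenstrauss families. *RANDOM*, 2011.
- [KW11] F. Krahmer, R. Ward. New and improved Johnson–Lindenstrauss embeddings via the restricted isometry property. *SIAM J. Math. Anal.*, 2011.
- [LM00] B. Laurent, P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 2000.
- [LSSLW26] O. Lev, M. Shenfeld, V. Srinivasan, K. Ligett, A. Wilson. The fast mixing mechanism for differential privacy. arXiv:2605.30600.
- [PSV26] N. Pillai, A. Smith, V. Vaikuntanathan. On the pseudo-mixing of Kac's walk. arXiv:2608.17374.
- [RV08] M. Rudelson, R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.*, 2008.
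- [She19] O. Sheffet. Old techniques in differentially private linear regression. *ALT*, 2019.
- [SV86] M. Santha, U. Vazirani. Generating quasi-random sequences from semi-random sources. *J. Comput. Syst. Sci.*, 1986.
- [Tro11] J. Tropp. Improved analysis of the subsampled randomized Hadamard transform. *Adv. Adapt. Data Anal.*, 2011.
- [Upa14] J. Upadhyay. Randomness efficient fast-Johnson–Lindenstrauss transform with applications in differential privacy. arXiv, 2014.
- [vdD98] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
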